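# On the Uncomputability of the Vector Gaussian Hypothesis Testing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single sensor describes its observations at a limited rate to a detector, which has to decide between two multivariate Gaussian distributions. This paper shows that, in one fixed (large) dimension, no algorithm computes the optimal type-II error exponent from the two covariance matrices and the rate. Nor is the exponent given by any finite formula made of log-determinants, traces and optimizations over matrices of bounded size. Both statements remain true when constant gaps in rate and exponent are allowed. The hard covariance matrices are positive definite, but their condition numbers are unbounded. A side result is that jointly encoding two independent two-dimensional problems can save an arbitrarily large rate.

## I. Introduction

A sensor observes $X^n=(X_1,\dots,X_n)$ and sends a message of rate $R$ to a detector, which observes $Y^n=(Y_1,\dots,Y_n)$. The pairs $(X_t,Y_t)\in\mathbb R^m\times\mathbb R^q$ are i.i.d., with law
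$$\mathcal H=0:\ \mathcal N(0,K),\qquad\qquad \mathcal H=1:\ \mathcal N(0,\bar K).\tag{1}$$
The quantity of interest is $E(R)$, the best exponent of the type-II error probability when the type-I error probability is required to vanish.

Ahlswede and Csiszár [1] expressed $E(R)$ in multi-letter form and solved testing against independence. Testing against conditional independence was solved in [2], and evaluated for Gaussian vectors in [3]. Escamilla, Zaidi and Wigger [4] gave a max-min log-determinant expression for pairs $(K,\bar K)$ that satisfy an extremality condition. They pointed out that a computable single-letter characterization is missing in general. The classical coding schemes [5], [6] have been improved in [7], [8], further converses appear in [9], [10], and testing against dependence was recently solved for finite alphabets [11]. None of these works determines $E(R)$ for all pairs (1).

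We show that the missing characterization does not exist, even up to a constant gap and even in a fixed dimension. Negative results of this kind are known for communication networks, for example for network coding [12] and for Gaussian network capacity [13]. Problem (1) has only one encoder and one decoder, and all of its complexity lies in two covariance matrices.

The main step is a converse for a class of pairs (1). It shows that every code whose exponent is close to the centralized one, linear or not, determines a linear subspace of the space of source blocks, and that this subspace bounds the rate. We then choose $K$ and $\bar K$ so that good subspaces correspond to solutions of a prescribed system of matrix equations. The size of the unknown matrices is the number of samples that the sensor mixes.

We use three outside results: Fathi's transport inequality [14], the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [15], [16], and Wilkie's theorem [17]. Our test is a variant of Han's [5]. Couplings were used in converses for this problem in [9], [11]. The idea of placing an undecidable problem in the parameters of a constant-size system appears, for exact membership of quantum correlations, in [18].

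*Notation.* Logarithms are natural. The (conjugate) transpose of $A$ is $A^*$, and its operator and trace norms are $\|A\|$ and $\|A\|_1$. The Euclidean norm is $|\cdot|$, differential entropy is $h(\cdot)$, and relative entropy is $D(\cdot\|\cdot)$. Projections are orthogonal. A block of $n$ samples is a vector in $\mathbb R^m\otimes\mathbb R^n$, and single-sample matrices act on it sample by sample.

## II. Formal Problem Statement

The sensor sends $M=\phi_n(X^n)\in\{1,\dots,\mathsf W_n\}$, and the detector outputs $\hat{\mathcal H}=\psi_n(M,Y^n)$. Let $\alpha_n=\Pr\{\hat{\mathcal H}=1\mid\mathcal H=0\}$ and $\beta_n=\Pr\{\hat{\mathcal H}=0\mid\mathcal H=1\}$.

**Definition 1.** The exponent-rate function $E(R)$ is the supremum of $\liminf_n-\frac1n\log\beta_n$ over all sequences $(\phi_n,\psi_n)$ with $\alpha_n\to0$ and $\limsup_n\frac1n\log\mathsf W_n\le R$.

Fix $m$ and $q$, and let $F(K,\bar K,R)$ be a real function of two positive definite matrices and a rate.

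**Definition 2.** $F$ is a *constant-gap approximation* if there is a constant $c\ge0$ such that, for all $K,\bar K$ and all $R\ge c$,
$$E(R-c)-c\ \le\ F(K,\bar K,R)\ \le\ E(R+c)+c.\tag{2}$$

**Definition 3.** $F$ is *computable* if an algorithm evaluates it to any requested accuracy on rational arguments. It is *given by a finite formula* if its graph is defined by a first-order formula over the reals that uses $+,\times,<,\exp$ and arbitrary real constants.

Finite formulas include every expression obtained in finitely many steps from matrix arithmetic, (pseudo-)inverses, traces, log-determinants, eigenvalues, case distinctions, and suprema or infima over auxiliary matrices of bounded size. The Gaussian expressions in [3], [4] are of this kind.

## III. Uncomputability for a Class of Covariance Matrices

Let $X\sim\mathcal N(0,K_X)$ under both hypotheses, with $K_X\succ0$. Let $Z\sim\mathcal N(0,I)$ be independent of $X$. For an $m\times m$ matrix $B$ and $\sigma>0$, consider
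$$\mathcal H=0:\ Y=X+\sigma Z,\qquad\qquad\mathcal H=1:\ Y=BX+\sigma Z.\tag{3}$$
Both joint covariance matrices are positive definite. The centralized exponent is
$$E_{\rm c}=\frac{\mathbb E|X-BX|^2}{2\sigma^2}.$$

**Theorem 1.** There is an integer $m_0$ such that, for $m=q=m_0$:

1. no constant-gap approximation is computable;
2. no constant-gap approximation is given by a finite formula.

This holds even if (2) is required only for pairs of the form (3). In particular, the map $(K,\bar K,R)\mapsto E(R)$ is neither computable nor given by a finite formula.

*Proof:* See Section IV.

**Remark 1.** Let $F$ be any lower bound on $E$ in dimension $m_0$ that is computable or given by a finite formula. By Theorem 1, for every $c$ there are a pair and a rate with $F(K,\bar K,R+c)<E(R)-c$. Likewise, every such upper bound satisfies $F(K,\bar K,R)>E(R+c)+c$ somewhere. Part 2 of the theorem does not use $\mathrm{MIP}^*=\mathrm{RE}$.

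## IV. Proof of Theorem 1

We begin with two auxiliary results on a subclass of (3). Let $m=2r$ and fix:

- a symmetric matrix $S$ with $\|S\|\le1$;
- an antisymmetric matrix $J$ whose singular values lie in $[1,m]$;
- a subspace $V\subseteq\mathbb R^m$ of dimension $v$, with projection $\Pi_V$.

For a real number $j\ge2$, put
$$b=2^{j^2},\quad a=b^j,\quad\rho=ab,\quad\lambda=\rho^{10},\quad\sigma=(10jm^2\lambda)^{-1},$$
$$K_X=a^2(I-\Pi_V)+\rho^2\Pi_V,\qquad B=S+\tfrac1jI+\lambda J.\tag{4}$$
Constants hidden in $O(\cdot)$ depend only on $m$.

### A. From subspaces to codes

**Lemma 1.** Let $W\subseteq\mathbb R^m\otimes\mathbb R^d$ be a subspace of dimension $rd$ with projection $\Pi$. Suppose that $\Pi J\Pi=\Pi S\Pi=0$ and $\dim\big(W\cap(V\otimes\mathbb R^d)\big)\ge wd$. Then
$$E(R)\ge E_{\rm c}-\sigma^{-2}\qquad\text{for}\quad R=r\log(2a/\sigma)+(v-w)\log b.$$

*Proof:* Let $g=16jm^2\lambda^2$. Then $g\ge4j\|B\|^2$, $g\ge2\|B\|$ and $6gm\le\sigma^{-2}$. Define the symmetric matrix
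$$G=B\Pi+\Pi B^*-\tfrac1j\Pi+g(I-\Pi).$$
Since $\Pi B\Pi=\Pi/j$, we have $(G-B)\Pi=0$. For $x=x_1+x_2$ with $x_1\in W$ and $x_2\perp W$,
$$x^*Gx=\tfrac1j|x_1|^2+2x_2^*Bx_1+g|x_2|^2,\qquad|2x_2^*Bx_1|\le\tfrac1{2j}|x_1|^2+\tfrac g2|x_2|^2.$$
Thus $\frac1{2j}I\preceq G\preceq\frac32gI$, and
$$(G-B)^*G^{-1}(G-B)=G-B-B^*+B^*G^{-1}B\preceq3g(I-\Pi).\tag{5}$$
The inequality holds because the matrix has norm at most $3g$ and vanishes on $W$.

*Quantization.* By discarding fewer than $d$ samples we may assume that $d$ divides $n$. Let $G$ and $\Pi$ act on each group of $d$ samples. On $W^\perp$, the covariance of $(I-\Pi)X^d$ has $rd$ eigenvalues in $[a^2,a^2b^2]$. At most $(v-w)d$ of them exceed $a^2$, since this number bounds the rank of $(I-\Pi)\Pi_V$.

The rate-distortion function of this source at distortion $\sigma^2/2$ per coordinate is therefore at most $r\log(\sqrt2a/\sigma)+(v-w)\log b$ per sample. So, at a rate strictly below $R$, the sensor can send a vector $\hat x$ with $\Pi\hat x=0$ such that
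$$|(I-\Pi)X^n-\hat x|^2\le\sigma^2rn\tag{6}$$
with probability tending to one.

*Test.* Let $p(y|x)$ and $\bar p(y|x)$ be the conditional densities of $Y^n$ given $X^n$ under $\mathcal H=0$ and $\mathcal H=1$. Let $\tilde p(y|x)$ be the Gaussian density with mean $G^{-1}(Bx+(G-B)\hat x)$ and covariance $\sigma^2G^{-1}$. The terms $y^*Bx$ cancel in $L=\log(\tilde p/\bar p)$. Hence
$$L=L_1(x)+L_2(\hat x,y),$$
where $L_1$ is a quadratic form in $(x,\hat x)$ plus a multiple of $n$.

The sensor appends $\lfloor L_1\rfloor$ to its message if $|L_1|\le n^2$, and an alarm otherwise. This costs zero rate. The detector outputs $0$ if and only if there is no alarm and $\lfloor L_1\rfloor+L_2\ge n\theta$, where $\theta=E_{\rm c}-6gm$.

Under $\mathcal H=1$ we have $\mathbb Ee^L=1$, so $\beta_n\le e^{-n\theta}$.

Under $\mathcal H=0$ the alarm probability vanishes, and $\frac1n\log(p/\bar p)\to E_{\rm c}$ in probability. With $\eta=\sigma^{-1}G^{-1}(G-B)(X^n-\hat x)$,
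$$\log\frac p{\tilde p}=\tfrac12(Z^n+\eta)^*G(Z^n+\eta)-\tfrac12|Z^n|^2-\tfrac12\log\det G\le\tfrac32g|Z^n|^2+\eta^*G\eta+gmn.$$
With probability tending to one, $|Z^n|^2\le\frac43mn$ and, by (5) and (6), $\eta^*G\eta\le3grn$. The right side is then below $5gmn$. Since $L=\log(p/\bar p)-\log(p/\tilde p)$, it follows that $\alpha_n\to0$. Finally, $\theta\ge E_{\rm c}-\sigma^{-2}$. ∎

### B. From codes to subspaces

Fathi [14] proved that $W_2^2(\nu_1,\nu_2)\le2D(\nu_1\|\gamma_N)+2D(\nu_2\|\gamma_N)$ whenever $\nu_1$ is centered. Here $\gamma_N$ is the standard Gaussian law on $\mathbb R^N$ and $W_2$ is the quadratic Wasserstein distance. For centered laws with finite entropies and second moments, expanding both sides gives
$$\max_{\xi_1\sim\nu_1,\ \xi_2\sim\nu_2}\mathbb E\langle\xi_1,\xi_2\rangle\ \ge\ h(\nu_1)+h(\nu_2)-N\log2\pi,\tag{7}$$
where the maximum is over couplings.

**Lemma 2.** Take $K_X$ and $B$ as in (4), with any $\sigma>0$. Suppose that $E(R)\ge E_{\rm c}-j\sigma^{-2}$. Then for some $n$ there are projections $\Pi,\Pi_1,\Pi_2$ on $\mathbb R^m\otimes\mathbb R^n$, with $\Pi_1\preceq\Pi$ and $\Pi_2\preceq\Pi$, such that
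$$\|\Pi J\Pi\|_1=O(n/\rho),\qquad\operatorname{Tr}\Pi\le rn+O(n/\rho),\tag{8}$$
$$\Pi_1S\Pi_1\succeq-\tfrac3j\Pi_1,\qquad\operatorname{Tr}\big((I-\Pi_V)\Pi_2\big)=O(n/j),\tag{9}$$
$$R\ge r\log\lambda+\Big(m-\frac{\operatorname{Tr}\Pi_1}n\Big)\log a+\Big(v-\frac{\operatorname{Tr}\Pi_2}n\Big)\log b-O(\log j).\tag{10}$$

*Proof: Step 1 (choice of one message).* Write $P$ and $\bar P$ for the laws under the two hypotheses. Data processing gives
$$(1-\alpha_n)\log\frac1{\beta_n}\le D(P_{MY^n}\|\bar P_{MY^n})+\log2.$$
So for some $n$ there is an encoder with $\log\mathsf W_n\le n(R+1)$ and $D(P_{MY^n}\|\bar P_{MY^n})\ge n(E_{\rm c}-2j\sigma^{-2})$. Put $N=mn$. For the rest of this proof, $X$ and $X'$ are vectors in $\mathbb R^N$.

Let $\mu_u$ be the law of $X^n$ given $M=u$, which is the same under both hypotheses. Define
$$\mathcal L(\mu)=\sup_{X\sim\mu,\ X'\sim\mu}\mathbb E\langle X'-X,BX\rangle\ \ge0.$$
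For every coupling of $\mu_u$ with itself, convexity of relative entropy gives
$$D(P_{Y^n|u}\|\bar P_{Y^n|u})\le\frac{\mathbb E|X'-BX|^2}{2\sigma^2}=\frac{\mathbb E|X-BX|^2}{2\sigma^2}-\frac{\mathbb E\langle X'-X,BX\rangle}{\sigma^2}.$$
Optimizing the coupling and averaging over $u$ yields $\mathbb E\,\mathcal L(\mu_M)\le2jn$.

Each of the following conditions fails for a set of messages of probability at most $1/4$:
$$\Pr\{M=u\}\ge\frac1{4\mathsf W_n},\qquad\mathcal L(\mu_u)\le8jn,\qquad\mathbb E_{\mu_u}[X^*K_X^{-1}X]\le4N.$$
Fix a message $u$ that satisfies all three, and let $X\sim\mu=\mu_u$. The density of $\mu$ is at most $4\mathsf W_n(2\pi)^{-N/2}(a^mb^v)^{-n}$. Therefore
$$h(X)\ge n(m\log a+v\log b-R-1).\tag{11}$$
The third condition gives
$$\mathbb E|X|^2\le4\rho^2N,\qquad\mathbb E|(I-\Pi_V)X|^2\le4a^2N.\tag{12}$$
The second says that every coupling of $\mu$ with itself satisfies, with $\Delta=X-X'$,
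$$\lambda\,\mathbb E\langle X',JX\rangle-\tfrac12\mathbb E\big[\Delta^*(S+\tfrac1jI)\Delta\big]\le8jn.\tag{13}$$

We apply (13) to three couplings. They are built from
$$Y_1=X+Z_1,\qquad Y_\rho=X+\rho Z_2,$$
where $Z_1,Z_2$ are standard Gaussian vectors, independent of each other and of $X$.

*Step 2 (entropy below the unit scale).* Given $Y_1$, couple the conditional law of $X$ with itself so as to maximize the mean of $\langle X',JX\rangle$. This can be done measurably [19, Cor. 5.22]. The pairs $(X,Y_1)$ and $(X',Y_1)$ have the same law, so $\mathbb E|\Delta|^2\le4N$. By (13),
$$(\lambda/j)\,\mathbb E\langle X',JX\rangle\le O(n).$$
The common conditional mean does not contribute to the left side, because $J$ is antisymmetric. Apply (7) to the centered conditional laws of $X$ and $(\lambda/j)JX$, and use $|\det J|\ge1$. Averaging over $Y_1$ gives $2h(X|Y_1)+N\log(\lambda/j)\le O(n)$, that is,
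$$h(X|Y_1)\le-rn\log\lambda+O(n\log j).\tag{14}$$

*Step 3 (the subspace).* Let $\Sigma=\mathbb E\operatorname{Cov}(X|Y_\rho)$. Let $\Pi$ and $\Pi_2$ be its spectral projections for the eigenvalues above $1$ and above $ja^2$, respectively. Since $ja^2\Pi_2\preceq\Sigma\preceq\mathbb EXX^*$, the second part of (9) follows from (12).

To prove (8) we couple $\mu$ with itself through Gaussian noise, in the spirit of [20]. Let $\tilde X$ be a fresh sample from the conditional law of $X$ given $Y_\rho$. Then $\tilde X\sim\mu$, and
$$\rho\,\mathbb E[\tilde XZ_2^*]=\mathbb E[\tilde XY_\rho^*]-\mathbb E[\tilde XX^*]=\mathbb E[XX^*]-\mathbb E\big[\mathbb E[X|Y_\rho]\,\mathbb E[X|Y_\rho]^*\big]=\Sigma.$$
The Hermite expansion of $\mathbb E[\tilde X|Z_2=z]$ is therefore $\mathbb EX+\Sigma z/\rho+\chi(z)$. The remainder $\chi$ contains only degrees two and higher, and $\mathbb E|\chi(Z_2)|^2\le\mathbb E|X|^2$.

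Choose an orthogonal matrix $T$ with $\operatorname{Tr}(T^*\Sigma J\Sigma)=\|\Sigma J\Sigma\|_1$. Let $\kappa=\rho^{-5}$, and let $\zeta,\zeta'$ be jointly Gaussian standard vectors with $\mathbb E[\zeta'\zeta^*]=\kappa T$. Pass $\zeta$ and $\zeta'$ independently through the channel $P_{\tilde X|Z_2}$ to obtain $X$ and $X'$.

Hermite components of different degrees are uncorrelated, and degree $i$ is damped by the factor $\kappa^i$. Degree zero contributes nothing, by antisymmetry. Hence
$$\mathbb E\langle X',JX\rangle\ge\kappa\rho^{-2}\|\Sigma J\Sigma\|_1-\kappa^2m\,\mathbb E|X|^2.$$
By (12) and (13), the left side is at most $O(\rho^2n/\lambda)$. Since $1/\lambda=\kappa^2$, we obtain $\|\Sigma J\Sigma\|_1=O(\kappa\rho^4n)=O(n/\rho)$. The projection $\Pi$ equals $\Sigma$ times a contraction that commutes with $\Sigma$. This gives the first part of (8).

The matrix $(I-\Pi)J$ has rank at most $N-\operatorname{Tr}\Pi$. It thus vanishes on a subspace of the range of $\Pi$ of dimension at least $2\operatorname{Tr}\Pi-N$. On that subspace $|\Pi J\Pi x|=|Jx|\ge|x|$. So $2\operatorname{Tr}\Pi-N\le\|\Pi J\Pi\|_1$, which gives the second part of (8).

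*Step 4 (negative directions of $S$).* Regard $\Pi S\Pi$ as an operator on the range of $\Pi$, and let $\Pi_-$ be its spectral projection for the eigenvalues below $-3/j$. Then $\Pi_1=\Pi-\Pi_-$ satisfies the first part of (9).

Let $X,X'$ be conditionally i.i.d. given $Y_\perp=(I-\Pi_-)Y_1$. Then $\mathbb E\langle X',JX\rangle=0$. Write $\Delta_-=\Pi_-\Delta$ and $\Delta_\perp=\Delta-\Delta_-$. We have $\mathbb E|\Delta_\perp|^2\le4N$ as in Step 2, and
$$\Delta^*(S+\tfrac1jI)\Delta\le-\tfrac2j|\Delta_-|^2+2|\Delta_-||\Delta_\perp|+2|\Delta_\perp|^2\le-\tfrac1j|\Delta_-|^2+(j+2)|\Delta_\perp|^2.$$
By (13), $\mathbb E|\Delta_-|^2=O(j^2n)$. This quantity is twice the minimum mean squared error in estimating $\Pi_-X$ from $Y_\perp$. The Gaussian maximum-entropy bound therefore gives
$$I(X;Y_1|Y_\perp)\le\tfrac N2\log\big(1+O(j^2)\big)=O(n\log j).\tag{15}$$

*Step 5 (the rate).* By (12), $I(X;Y_\rho)\le2N$. The maximum-entropy bound gives
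$$I(X;Y_\perp)\le I(X;Y_\rho)+I(X;Y_\perp|Y_\rho)\le2N+\tfrac12\log\det\big(I+(I-\Pi_-)\Sigma(I-\Pi_-)\big).$$
The matrix $(I-\Pi_-)\Sigma(I-\Pi_-)$ is the orthogonal sum of $\Pi_1\Sigma\Pi_1$ and $(I-\Pi)\Sigma\preceq I$. Let $s_1\ge\dots\ge s_N$ be the eigenvalues of $\Sigma$. By interlacing,
$$\tfrac12\log\det(I+\Pi_1\Sigma\Pi_1)\le\tfrac12\sum_{i\le\operatorname{Tr}\Pi_1}\log(1+s_i)\le\operatorname{Tr}\Pi_1\log a+\tfrac12\sum_{i\le N}\log(1+s_i/a^2).$$
In the last sum, a term with $s_i\le ja^2$ is at most $\log(1+j)$. Each of the other $\operatorname{Tr}\Pi_2$ terms is at most $2\log b+s_i/\rho^2$, and $\sum_is_i\le4\rho^2N$. Hence
$$I(X;Y_\perp)\le\operatorname{Tr}\Pi_1\log a+\operatorname{Tr}\Pi_2\log b+O(n\log j).\tag{16}$$
Since $h(X)=h(X|Y_1)+I(X;Y_1|Y_\perp)+I(X;Y_\perp)$, combining (11) with (14)–(16) proves (10). ∎

### C. From subspaces to matrix equations

A *system* is a list of real $s\times s$ matrices $C_1,\dots,C_k$, where $C_1=\operatorname{diag}(1-\gamma,1,\dots,1)$ for some $\gamma>0$. A *solution* is a tuple $A_1=I,A_2,\dots,A_s$ such that
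$$\sum_{i,i'}C_l(i,i')\,A_i^*A_{i'}=0,\qquad l=1,\dots,k.\tag{17}$$
The first equation reads $\sum_iA_i^*A_i=\gamma I$.

To treat limits of approximate solutions we use *matrix ultraproducts*. Fix sizes $n_1,n_2,\dots$ and a nonprincipal ultrafilter $\omega$. For sequences $A=(A^{(i)})$ of complex $n_i\times n_i$ matrices with bounded operator norms, let
$$\tau(A)=\lim_\omega\frac1{n_i}\operatorname{Tr}A^{(i)},\qquad\|A\|_2^2=\tau(A^*A).$$
Identifying sequences at $\|\cdot\|_2$-distance zero gives a von Neumann algebra $\mathcal M$ with faithful trace $\tau$. We extend $\tau$ to square matrices over $\mathcal M$ by summing along the diagonal.

A system is *solvable* if it has a solution in real $d\times d$ matrices for some $d$. It is *strongly unsolvable* if it has no solution in any matrix ultraproduct.

We now attach data $(S,J,V)$ to a system. On $\mathbb R^{2s}=\mathbb R^2\otimes\mathbb R^s$, let
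$$\mathbf i=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\otimes I_s,\quad\hat C_l=I_2\otimes C_l,\quad H_{2l-1}=\hat C_l+\hat C_l^*,\quad H_{2l}=\mathbf i(\hat C_l-\hat C_l^*).$$
The matrices $H_1,\dots,H_{2k}$ are symmetric and commute with $\mathbf i$. Put $r=4ks$, $m=2r$, and
$$\Omega=\bigoplus_{l=1}^{2k}l\,\mathbf i,\qquad S=I_r\oplus(-I_r),\qquad J=\Omega\oplus(-\Omega).$$
Let $V$ be the range of the injective map $\Phi:\mathbb R^{2s}\to\mathbb R^r\oplus\mathbb R^r$ given by
$$\Phi\xi=\big((H_l+I)\xi\big)_{l\le2k}\oplus\big((H_l-I)\xi\big)_{l\le2k}.$$
Through (4), this defines a testing problem for every $j\ge2$. Set
$$R_j=r\log(2a/\sigma)+(v-2)\log b.$$

**Lemma 3.** If the system is solvable, then $E(R_j)\ge E_{\rm c}-\sigma^{-2}$ for every $j\ge2$. If it is strongly unsolvable, then $E(R_j+j)<E_{\rm c}-j\sigma^{-2}$ for all sufficiently large $j$.

*Proof:* Suppose there is a real $d\times d$ solution, and stack it into an $sd\times d$ matrix $A$. The range $W_0$ of $I_2\otimes A$ has dimension $2d$ and is invariant under $\mathbf i$. By (17), $\xi^*H_l\xi=0$ for $\xi\in W_0$. So the map
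$$(H_l+I)\xi\mapsto(H_l-I)\xi,\qquad\xi\in W_0,$$
is a well-defined isometry, and it is complex-linear for the complex structure $\mathbf i$. Extend it to a unitary map $T_l$ of $\mathbb R^{2sd}\cong\mathbb C^{sd}$.

The matrix $\bigoplus_lT_l$ is orthogonal and commutes with $\Omega$. The bilinear forms $S$ and $J$ therefore vanish on its graph $W$. This graph has dimension $rd$ and contains $\Phi W_0$. Lemma 1 with $w=2$ gives the first claim.

For the second claim, suppose that $E(R_j+j)\ge E_{\rm c}-j\sigma^{-2}$ along a sequence $j\to\infty$. We construct a solution in an ultraproduct. Apply Lemma 2 for each $j$ in the sequence. Dividing (10) by $\log b=j^2\log2$ gives
$$j\Big(\frac{\operatorname{Tr}\Pi_1}n-r\Big)+\Big(\frac{\operatorname{Tr}\Pi_2}n-2\Big)\ge-O(1/j).$$
Together with (8), this shows that $\operatorname{Tr}\Pi_1/n\to r$, $\operatorname{Tr}\Pi/n\to r$ and $\liminf\operatorname{Tr}\Pi_2/n\ge2$. View the three sequences of projections as $m\times m$ matrices over an ultraproduct $\mathcal M$. There $\Pi_1=\Pi$, and (8) and (9) become
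$$\tau(\Pi)=r,\quad\Pi J\Pi=0,\quad\Pi S\Pi\succeq0,\quad\Pi\Pi_2=\Pi_V\Pi_2=\Pi_2,\quad\tau(\Pi_2)\ge2.\tag{18}$$

We use the following observation twice. Let $Q$ be an $m\times m$ projection over $\mathcal M$ with $\tau(Q)\ge p$. Let $\Xi$ be a $p\times m$ matrix over $\mathcal M$ with $\Xi Q=\Xi$ and $\Xi^*\Xi\succeq\epsilon Q$ for some $\epsilon>0$. Put $\Xi^+=(\Xi^*\Xi)^{-1}\Xi^*$, with the inverse taken on the range of $Q$. Then
$$\Xi^+\Xi=Q,\qquad\Xi\,\Xi^+=I_p.\tag{19}$$
Indeed, $\Xi\,\Xi^+$ is a $p\times p$ projection of trace $\tau(Q)\ge p$, and $\tau$ is faithful.

First let $\Xi_0$ consist of the top $r$ rows of $\Pi$. Then $\Xi_0^*\Xi_0=\frac12\Pi(I+S)\Pi\succeq\frac12\Pi$. By (19), for some $r\times r$ matrix $T$ over $\mathcal M$,
$$\Xi_0^+=\Pi\,\Xi_0^+=\begin{pmatrix}I\\T\end{pmatrix},\qquad\Pi=\Xi_0^+\Xi_0.$$
By (18), $T^*T\preceq I$ and $T^*\Omega T=\Omega$. Hence
$$\|T\Omega-\Omega T\|_2^2=\|T\Omega\|_2^2+\|\Omega T\|_2^2-2\|\Omega\|_2^2\le0.$$
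So $T$ commutes with $\Omega$, and $T^*T=I$ because $\Omega$ is invertible. For every polynomial $f$ we thus have $T^*f(\Omega)T=f(\Omega)$, and so
$$\Pi\,\big(f(\Omega)\oplus(-f(\Omega))\big)\,\Pi=0.\tag{20}$$
The same identity holds with $\Pi_2$ in place of $\Pi$.

Next write $\Pi_2=\Phi\Xi$, where $\Xi=(\Phi^*\Phi)^{-1}\Phi^*\Pi_2$. The projection $\Theta_l$ onto the $l$-th block of $\mathbb R^r$ is a polynomial in $\Omega$, and
$$\Phi^*\big(\Theta_l\oplus(-\Theta_l)\big)\Phi=4H_l,\qquad\Phi^*\big(\Theta_l\Omega\oplus(-\Theta_l\Omega)\big)\Phi=4l\,\mathbf iH_l.$$
Since $2\hat C_l=H_{2l-1}-\mathbf iH_{2l}$, (20) gives $\Xi^*\hat C_l\Xi=0$. Let $\Xi_i$ consist of the two rows of $\Xi$ that belong to coordinate $i$ of $\mathbb R^s$. Then
$$\sum_{i,i'}C_l(i,i')\,\Xi_i^*\Xi_{i'}=0,\qquad l=1,\dots,k.$$
For $l=1$ this gives $\gamma\,\Xi_1^*\Xi_1=\Xi^*\Xi\succeq\|\Phi\|^{-2}\Pi_2$. So (19) applies to $\Xi_1$, with $Q=\Pi_2$ and $p=2$.

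The elements $A_i=\Xi_i\Xi_1^+$ satisfy $A_1=I$ and (17). They lie in the algebra of $2\times2$ matrices over $\mathcal M$, which is again a matrix ultraproduct. The system is therefore not strongly unsolvable. ∎

### D. A family of systems of fixed size

To keep the dimension fixed, we store data in the binary digits of a parameter $t\ge1$. Consider the following equations in five variables $\Lambda,\Gamma,U,e,f$:
$$\begin{gathered}\Lambda=I+\Gamma^*\Gamma,\quad U^*U=UU^*=I,\quad e=e^*e,\quad f=f^*f,\quad ef=0,\\ \Lambda e=e,\quad\Lambda f=f\Lambda,\quad2U^*\Lambda U=\Lambda-f+(2t-1)e.\end{gathered}\tag{21}$$

**Lemma 4.** If (21) has a solution in a matrix ultraproduct, then $t$ is an integer. Write an integer $t\geq1$ as $2^{p-1}+\sum_{i\in\mathcal I}2^{i-1}$, with $\mathcal I\subseteq\{1,\dots,p-1\}$. In every such solution, the spectral projections of $\Lambda$ can be labelled $P_i$, $i\in\mathbb Z_p$, so that
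$$U^*P_{i+1}U=P_i,\qquad e=P_0,\qquad f=\sum_{i\in\mathcal I}P_i.\tag{22}$$
For every integer $t\ge1$ there is a real $p\times p$ solution that satisfies (22) and has all norms at most $t$.

*Proof:* The self-adjoint elements $\Lambda,e,f$ commute. At a point $(x,e,f)$ of their joint spectrum, $x\ge1$ and $e,f\in\{0,1\}$. If $e=1$, then $x=1$ and $f=0$. The value of $U^*\Lambda U$ at the point is $x'=t$ if $e=1$, and $x'=(x-f)/2$ otherwise. Since $U$ is unitary, the set of values $x'$ is exactly the spectrum of $\Lambda$.

Start from any spectral value and repeatedly pass from $x$ to some $x'$. The values stay at least $1$, and they are at least halved as long as $e=0$. So a point with $e=1$ and $x=1$ is reached. Retracing the steps through $x=2x'+f$ shows that every spectral value is an integer. Moreover, $t$ is a spectral value.

It follows that $e=1$ exactly when $x=1$, and that otherwise $f$ is the parity of $x$ and $x'=\lfloor x/2\rfloor$. Every spectral value other than $t$ is thus $\lfloor x/2\rfloor$ for a larger spectral value $x$. The spectrum is bounded, so it consists of the numbers $x_i=\lfloor t/2^{i-1}\rfloor$, $1\le i\le p$. Their spectral projections satisfy (22), with $P_p=P_0$.

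For the last claim, take $\Lambda=\operatorname{diag}(x_i)$, $\Gamma=(\Lambda-I)^{1/2}$, the cyclic shift $U$, and $e,f$ as in (22). ∎

We use $\mathrm{MIP}^*=\mathrm{RE}$ [15] in the synchronous form stated in [16, Theorem 1.1]. A *game* consists of finite sets of questions and answers, a law on pairs of questions, and a rule that declares each pair of answers to each pair of questions winning or losing. A *strategy* assigns to every question $x$ projection matrices $\Psi_{x,y}$, indexed by the answers $y$, that sum to the identity. All of them act on one finite-dimensional complex space. The strategy answers $(x,x')$ by $(y,y')$ with probability equal to the normalized trace of $\Psi_{x,y}\Psi_{x',y'}$.

The theorem provides an algorithm that maps each Turing machine to a game. If the machine halts, some strategy wins with probability one. Otherwise every strategy wins with probability at most $1/2$.

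**Lemma 5.** There are fixed integers $s,k$ and systems $\mathcal S(t_1,t_2,t_3)$, defined for $t_1,t_2\ge1$ and $t_3\ge0$, whose entries are integer polynomials in $t_1,t_2,t_3$, such that:

1. $\mathcal S(t,1,0)$ is solvable if $t$ is an integer, and strongly unsolvable otherwise;
2. an algorithm maps each Turing machine to integers $t_1,t_2,t_3$ for which $\mathcal S(t_1,t_2,t_3)$ is solvable if the machine halts, and strongly unsolvable otherwise.

*Proof:* Take two copies of (21), with parameters $t_1,t_2$ and with variables subscripted $1$ and $2$. Require each variable of the first copy to commute with each variable of the second and with its adjoint. Add three variables $\Psi,\Psi',Q$. Require $\Psi$ to commute with $\Lambda_1,\Lambda_2,U_2$, require $\Psi'$ to commute with $U_1U_2^*$, and impose
$$\Psi=\Psi^*\Psi,\quad f_1\Psi=\Psi,\quad e_2\Psi'=e_2\Psi,\quad f_2\Psi\Psi'=0,\quad U_1^*QU_1-Q=\Psi-t_3e_1.\tag{23}$$

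*Conversion to a system.* Let $\mathcal W$ be the set of all subwords of the monomials in these equations, together with their adjoints. Introduce an unknown $A_w$ for every $w\in\mathcal W$, with the empty word first, and one slack unknown. Impose:

- $\sum_iA_i^*A_i=\gamma A_\emptyset^*A_\emptyset$, where $\gamma=s(t_1+t_2+t_3)^6$;
- $A_w^*A_{w'}=A_\emptyset^*A_{w^*w'}$ whenever $w^*w'\in\mathcal W$;
- $A_\emptyset^*\sum_wc_wA_w=0$ for each polynomial equation $\sum_wc_ww=0$ above.

This is $\mathcal S(t_1,t_2,t_3)$. The second group forces $A_w^*=A_{w^*}$ and $A_{ww'}=A_wA_{w'}$, so every solution of the system solves the polynomial equations. Conversely, all words have length at most three. A real solution of the polynomial equations with norms at most $t_1+t_2+t_3$ therefore extends to a solution of the system, with slack $(\gamma I-\sum_wA_w^*A_w)^{1/2}$.

Claim 1 now follows from Lemma 4, with $\Psi=\Psi'=Q=0$ in the solvable case.

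*Parameters for claim 2.* Consider the game of the machine. Say that two question–answer pairs *clash* if they are different answers to one question, or if in some order they lose on a question pair of positive probability. Delete the pairs that clash with themselves, and number the others $1,\dots,\ell$. Put
$$p=2^{\ell+1},\qquad\mathcal I_1=\{2^u:1\le u\le\ell\},\qquad\mathcal I_2=\{2^{u'}-2^u:\ u<u',\ u\text{ and }u'\text{ clash}\}.$$
Let $t_1,t_2$ encode $\mathcal I_1,\mathcal I_2$ as in Lemma 4, and let $t_3$ be the number of questions.

*The machine halts.* Take a perfect strategy, made real through $\mathbb C^d\cong\mathbb R^{2d}$. Projections of clashing pairs have product zero, and those of deleted pairs vanish. Let $\Psi_{2^u}$ be the projection of pair $u$, and let $\Psi_i=0$ for the other $i\in\mathbb Z_p$. Then $\sum_i\Psi_i=t_3I$.

Place the two solutions from Lemma 4 on the first two factors of $\mathbb R^p\otimes\mathbb R^p\otimes\mathbb R^{2d}$, and set
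$$\Psi=\sum_iP_i\otimes I\otimes\Psi_i,\qquad\Psi'=\sum_{i,i'}P_i\otimes P_{i'}\otimes\Psi_{i+i'},\qquad Q=\sum_{i=1}^pP_i\otimes I\otimes\sum_{1\le i'<i}\Psi_{i'}.$$
To check $f_2\Psi\Psi'=0$, let $i=2^u$ and $\delta\in\mathcal I_2$. Then $i+\delta<p$, so $\Psi_{i+\delta}=0$ unless $i+\delta=2^{u'}$ for some $u'$. In that case $u$ and $u'$ clash, because $2^{u'}-2^u$ determines $(u,u')$. Hence $\Psi_i\Psi_{i+\delta}=0$ always. The other equations and the norm bound are immediate, so the system is solvable.

*The machine does not halt.* Suppose that there is a solution in an ultraproduct. Let $P_i^{(1)},P_i^{(2)}$ be the projections from Lemma 4, and let $e=e_1e_2$. For $i\in\mathcal I_1$ define
$$\Psi_i=U_1^{-i}\big(P_i^{(1)}e_2\Psi\big)U_1^i=e\,U_1^{-i}\Psi U_1^i.$$
These are projections below $e$.

Conjugation by $U_2$ permutes the $P_i^{(2)}$ cyclically and fixes $\Psi$ and $e_1$. So $\tau(e_2\Psi)=\tau(\Psi)/p$ and $\tau(e)=\tau(e_1)/p=p^{-2}$. The last equation of (23) gives $\tau(\Psi)=t_3\tau(e_1)$. Therefore
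$$\sum_{i\in\mathcal I_1}\tau(\Psi_i)=\tau(e_2\Psi)=t_3\,\tau(e).\tag{24}$$

For $\delta\in\mathcal I_2$ we have $P_\delta^{(2)}\Psi\Psi'=0$. Conjugate this by $U_2^\delta$, and use $U_2^{-\delta}\Psi'U_2^\delta=U_1^{-\delta}\Psi'U_1^\delta$ and $e_2\Psi'=e_2\Psi$. The result is $e_2\Psi\,U_1^{-\delta}\Psi U_1^\delta=0$. Conjugating by $U_1^i$ and multiplying by $e_1$ shows that $\Psi_i\Psi_{i+\delta}=0$ whenever $i,i+\delta\in\mathcal I_1$. Thus clashing pairs have orthogonal projections.

In particular, the projections of the answers to one question sum to at most $e$. By (24), each of these $t_3$ sums equals $e$. Deleted pairs are given the zero projection.

Now represent $e$ by a sequence of projection matrices, and number the answers $y=1,2,\dots$. For each question $x$, represent $\sum_yy\Psi_{x,y}$ by Hermitian matrices on the ranges of these projections, and round their eigenvalues to the nearest answer. The resulting spectral projections represent the $\Psi_{x,y}$. They form finite-dimensional strategies whose losing probability tends to zero along $\omega$. This contradicts the bound $1/2$. ∎

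### E. End of the proof

Let $m_0=8ks$, with $s$ and $k$ from Lemma 5. Suppose that $F$ satisfies (2) on the pairs (3) in dimension $m_0$. We may take $c$ to be an integer.

For a system $\mathcal S(t_1,t_2,t_3)$ and $j\ge2$, let $(K,\bar K)$ be the pair of Section IV-C. Choose any $R\in[R_j+c,R_j+c+1]$, and put
$$\delta_j=\sigma^2\big(E_{\rm c}-F(K,\bar K,R)\big).$$
Since $E$ is nondecreasing and $\sigma\le1$, Lemma 3 and (2) give
$$\begin{aligned}&\delta_j\le c+1\ \text{ for all }j&&\text{if the system is solvable,}\\&\delta_j>j-c\ \text{ for all large }j&&\text{if it is strongly unsolvable.}\end{aligned}\tag{25}$$

Suppose that $F$ is computable. Given a Turing machine, compute $t_1,t_2,t_3$ as in Lemma 5. For integer $j$, the quantities $K,\bar K,\sigma,E_{\rm c}$ are rational and computable, because $\Pi_V=\Phi(\Phi^*\Phi)^{-1}\Phi^*$. A rational $R$ in the required interval is also computable.

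Run the machine, and in parallel estimate $\delta_2,\delta_3,\dots$ to within $1$. By (25), some estimate exceeds $c+2$ if and only if the machine never halts. This decides the halting problem, which is impossible. Part 1 follows.

Suppose that $F$ is given by a finite formula. Use the systems $\mathcal S(t,1,0)$, real $j$, and $R=R_j+c$. Then $\delta_j$ is given by a finite formula in $(t,j)$. So the set
$$\{t\ge1:\ \delta_j\le c+1\text{ for all real }j\ge2\}$$
is first-order definable from $+,\times,<,\exp$ and real constants. By Wilkie's theorem [17], every such subset of $\mathbb R$ is a finite union of points and intervals. By (25) and Lemma 5, however, this set is $\{1,2,3,\dots\}$. This contradiction proves part 2. ∎

## V. Discussion

Lemmas 1 and 2 also have consequences in small dimension. The next example shows that the exponent-rate function of a product of independent problems is not obtained by splitting the rate.

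**Example 1.** Let $m=4$, $V=\{0\}$, $S=I_2\oplus(-I_2)$ and $J=\mathbf i\oplus(-\mathbf i)$, where $\mathbf i$ is the rotation of the plane by a right angle. Problem (3)–(4) is then the product of two independent two-dimensional problems, with exponent-rate functions $E_1$ and $E_2$.

Lemma 1, with $d=1$ and $W=\{(z,z):z\in\mathbb R^2\}$, shows that the exponent $E_{\rm c}-\sigma^{-2}$ is reached at rate
$$2\log\lambda+2\log a+O(\log j).$$

Now suppose that $E_1(R_1)+E_2(R_2)\ge E_{\rm c}-\sigma^{-2}$. Each term is then within $\sigma^{-2}$ of its own centralized exponent, so Lemma 2 applies to each factor. For the first factor, (8) and (10) give $R_1\ge\log\lambda+\log a-O(\log j)$. For the second, (9) forces $\Pi_1=0$ once $j>3$, so $R_2\ge\log\lambda+2\log a-O(\log j)$.

Separate coding thus needs at least $\log a-O(\log j)=j^3\log2-O(\log j)$ more nats per sample than joint coding.

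Theorem 1 has three limitations. The constant $m_0$ is large and has not been optimized, so formulas for small dimensions, or for special classes such as that of [4], are not excluded. The hard pairs have unbounded entries and condition numbers, and the argument says nothing about a fixed compact set of positive definite pairs. Finally, the theorem concerns the dependence of the exponent on $(K,\bar K,R)$. We have not exhibited a single rational pair and rate at which $E(R)$ is an uncomputable real number.
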